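# The Worst Case of the Criss-Cross Algorithm with the LIFO and MOSV Index Selection Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

The **s**-monotone index selection rules of Csizmadia and Illés were introduced to prove finiteness, and those proofs give no count of pivots. We determine the exponential order of the worst case for the criss-cross algorithm with the two main history-based rules, last-in-first-out (LIFO) and most-often-selected-variable (MOSV). With either rule the algorithm never returns to a basis; for LIFO this uses a convention on the two variables of one pivot. Conversely, for every large $n$ we construct one problem with $n$ variables on which both rules, started from $\mathbf s=\mathbf 0$ with ties broken by least index, make at least $2^{\,n-O(n^{1/3})}$ pivots. The same bound holds for every rule that never passes over a candidate that has a smaller index and has moved at least as often and at least as recently.

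**Keywords:** linear programming, criss-cross algorithm, **s**-monotone index selection rules, worst-case complexity.

**Mathematics Subject Classification:** 90C05, 90C49.

## 1 Introduction

Consider the primal linear programming problem

$$\min\ c^Tx,\qquad Ax=b,\qquad x\ge 0, \tag{P-LP}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. We identify variables with their indices and bases with their index sets. A basis $B$ has a basic solution $x(B)$, a reduced cost vector $z(B)$ and a tableau $(t_{ij})=A_B^{-1}A$. Variable $j$ is *infeasible* at $B$ if $x_j(B)<0$ or $z_j(B)<0$, and *feasible* otherwise. The basis is *nondegenerate* if $x_j(B)\ne0$ for all $j\in B$ and $z_j(B)\neq0$ for all $j\notin B$.

> **The criss-cross algorithm with an index selection rule**
>
> **Input:** a problem (P-LP), a basis $B$, an initial vector $\mathbf s$.
>
> **While** some variable is infeasible **do**
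> 1. Choose an infeasible *leading variable* $k$ with maximal $\mathbf s$-value.
> 2. Put $P=\{j\notin B: t_{kj}<0\}$ if $k\in B$, and $P=\{i\in B:t_{ik}>0\}$ if $k\notin B$.
> 3. **If** $P=\emptyset$ **then** stop: the primal or the dual problem is infeasible.
> 4. Choose a *partner* in $P$ with maximal $\mathbf s$-value, exchange it with $k$, and update $\mathbf s$.
>
> **Endwhile.** The basis is optimal.

Csizmadia and Illés [2] treat the following rules in one framework. The last two start from $\mathbf s=\mathbf 0$ and use positive weights $p_1,p_2,\dots$

1. **Minimal index rule:** $s_j=n+1-j$ throughout.
2. **GLIFO:** both variables of iteration $q$ receive the value $p_q$, where the weights strictly increase. The case $p_q=q$ is **LIFO**.
3. **GMOSV:** the values of both variables of iteration $q$ increase by $p_q$, where the weights do not decrease. The case $p_q=1$ is **MOSV**.

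Terlaky [13] proved the criss-cross algorithm finite with the minimal index rule, and the proof of Fukuda and Matsui [7] bounds its number of pivots by $2^n$. Roos [12] gave an example with roughly $2^{n/2}$ pivots, where $n$ includes the slack variables. Fukuda and Kaluzny [5] obtained $\Omega(n^d)$ pivots for fixed $d=n-m$.

For LIFO and MOSV, Zhang [14] proved finiteness, and we know of no published bound in either direction. The lower bounds for history-based rules in [1, 3] concern the simplex algorithm and rules that favour variables used rarely or long ago. The bounds for classes of rules in [4] also concern the simplex algorithm.

Since LIFO and MOSV keep changing their order of preference, two questions arise. Can they return to a basis before terminating? And does their memory protect them from visiting a number of bases close to the total? We answer both in the negative, under the tie conventions stated below. The worst case lies between $2^{\,n-O(n^{1/3})}$ and $2^n$. For comparison, the upper bound theorem [11] limits the simplex algorithm, with any rule, to $O(1.62^n)$ pivots on nondegenerate problems.

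For $k\in B$ let $t^{(k)}\in\mathbb R^n$ be row $k$ of the tableau. For $k\notin B$ let $d^{(k)}$ have entry $1$ at $k$, entry $-t_{ik}$ at $i\in B$, and zeros elsewhere.

**Result 1.1** (Orthogonality theorem, see Klafszky and Terlaky [8]). For any two bases $B$ and $B'$:

- (a) $x(B)^Tz(B')+x(B')^Tz(B)=0$;
- (b) $(t^{(k)})^Tx(B')=x_k(B)$ for $k\in B$;
- (c) $(d^{(k)})^Tz(B')=z_k(B)$ for $k\notin B$;
- (d) every $t^{(k)}$ of $B$ is orthogonal to every $d^{(l)}$ of $B'$.

Section 2 introduces dominance between variables and proves three lemmas. Section 3 gives the upper bound and Section 4 the lower bound. Section 5 lists what remains open.

## 2 Moves, rivals and dominance

**Definition 2.1** (Moves and rivals). A pivot consists of two *moves*: first the leading variable changes its status (basic or nonbasic), then its partner does. The *rivals* of a variable at one of its moves are the other candidates in the choice that selected it. At any moment, $f_j$ is the number of moves made by $j$, and $\tau_j$ is the serial number of its last move, with $\tau_j=0$ if it has not moved.

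**Definition 2.2** (Dominance). Variable $i$ *dominates* $j$ if $i<j$, $f_i\ge f_j$ and $\tau_i\ge\tau_j$. An index selection rule *respects dominance* if it never chooses a variable that is dominated by a rival. Otherwise it may choose among the candidates in any way.

GLIFO gives the two variables of a pivot equal values. The *partner convention* resolves this tie in favour of the partner, so that GLIFO chooses a candidate with maximal $\tau_j$.

The minimal index rule respects dominance. So do MOSV and GLIFO (with or without the convention) when the remaining ties are broken by least index. So does every rule that maximizes a nondecreasing function of $(f_j,\tau_j)$ and breaks ties by least index.

The first lemma is a local form of the four-case argument in the finiteness proofs of [13, 14].

**Lemma 2.3.** *Between two consecutive moves of a variable $l$, there is a move of some variable that is a rival of $l$ at one of these two moves.*

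*Proof.* Attach a pair $(x,z)$ to each move, using the current basis $B$:

- $(x(B),z(B))$ for a leading variable;
- $(0,t^{(k)})$ for the partner of a basic variable $k$;
- $(d^{(k)},0)$ for the partner of a nonbasic variable $k$.

In each case the candidates are the indices with a negative entry in $x$ or $z$. Moreover, $x$ is supported on the variables that are basic just before the move, and $z$ on the others.

Let $(x',z')$ belong to the move in which $l$ enters, and $(x'',z'')$ to the move in which it leaves. The four parts of Result 1.1 cover the four possible cases and give

$$x'^Tz''+x''^Tz'\le 0 .$$

The contribution of $l$ is $x''_lz'_l>0$. Hence $x'_jz''_j<0$ or $x''_jz'_j<0$ for some $j\ne l$. One factor is negative, so $j$ is a rival at one of the moves. Both factors are nonzero, so $j$ has different statuses at the two moments. ∎

**Lemma 2.4.** *Let the rule respect dominance. Suppose that $l$ was chosen as leading variable when every $j<l$ was feasible and satisfied $f_j\ge f_l$. If only variables smaller than $l$ have moved since, then $l$ is not chosen for the next move.*

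*Proof.* Otherwise Lemma 2.3 gives a rival $j<l$ that moved in between. It was feasible at the first move, so it is a rival at the second. At that moment $f_j\ge f_l$ and $\tau_j>\tau_l$, so $j$ dominates $l$, a contradiction. ∎

The next observation underlies the short pivot sequences of Fukuda, Lüthi and Namiki [6].

**Lemma 2.5.** *Let $B\ne B^*$ be nondegenerate bases and put $\Delta=B\triangle B^*$.*

1. *If all variables of $\Delta$ are feasible at $B^*$, then one of them is infeasible at $B$.*
2. *Let $k$ be infeasible at $B$, and suppose that $k\in\Delta$ or that $k$ is feasible at $B^*$. If all variables of $\Delta\setminus\{k\}$ are feasible at $B^*$, then $\Delta$ contains a candidate for the partner of $k$.*

*Proof.* The sum in Result 1.1(a) has one nonzero term for each variable of $\Delta$, and the factor coming from $B^*$ is positive. This proves 1.

For 2, let $k\in B$. By Result 1.1(b),

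$$x_k(B^*)+\sum_{j\in B^*\setminus B}t_{kj}\,x_j(B^*)=x_k(B)<0 .$$

All entries of $x(B^*)$ appearing here are nonnegative, so some $t_{kj}$ is negative. The case $k\notin B$ follows in the same way from Result 1.1(c). ∎

## 3 An upper bound on the number of pivots

**Theorem 3.1.** *Use the minimal index rule, GLIFO with the partner convention, or GMOSV, and break the remaining ties arbitrarily. Then the criss-cross algorithm never returns to a basis, so it makes at most $\binom nm-1$ pivots.*

*Proof.* Update $\mathbf s$ after each move, and for GLIFO take $s_j=\tau_j$. This changes no choice. All three rules then have the following property.

$(\ast)$ If $s_j>s_l$ when $l$ is chosen, and $j$ moves before the next move of $l$, then $s_j>s_l$ when $l$ is chosen again.

For GMOSV this holds because the weights do not decrease. For the other two rules it is immediate.

Suppose that a basis recurs, and let $M$ be the set of variables that move in the period between its two occurrences. Each of them moves at least twice. Among those with the smallest value at the start of the period, let $l$ be the one whose first move in the period comes last.

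When $l$ makes that move, every other $j\in M$ has $s_j>s_l$. Indeed, either $s_j$ was larger at the start, or it was equal and $j$ has moved since, which increased it. (The minimal index rule has no equal values.)

By Lemma 2.3, some $j\in M$ moves between the first two moves of $l$ and is a rival at one of them. By $(\ast)$, we have $s_j>s_l$ at both. This contradicts the choice of a candidate with maximal value. ∎

## 4 A lower bound for rules that respect dominance

**Theorem 4.1.** *Let $w\ge3$ and $N\ge3$ be odd, and put $n=N+14w+10$ and $m=(n+3)/2$. There is a rational problem (P-LP) of this size, with all bases nondegenerate, and a starting basis, with the following property. With any rule that respects dominance, the criss-cross algorithm makes at least*

$$\frac1{2w+1}\Bigl(2\cos\frac{\pi}{2w-1}\Bigr)^{N-2}$$

*pivots, or does not terminate.*

The problem has $N$ *outer* variables and a small *core*. The outer variables follow the reflected Gray code recursion familiar from Klee and Minty [9] and Roos [12], but they do not come in complementary pairs. Instead, the core absorbs the changes in the number of basic outer variables, and the code is cut down to keep these changes small.

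The difficulty is that a variable that stays idle loses priority under LIFO and MOSV. We therefore make every core variable move at every change. We also cut the code so that an idle outer variable is not needed while a variable that has overtaken it could be chosen.

### 4.1 The core

Put $g=14w+10$, $V_0=\{1,\dots,g\}$ and $u=g$.

**Lemma 4.2.** *There are problems $Q_0,\dots,Q_w$ on the variables $V_0$, with a common objective, such that $Q_r$ consists of the first $g/2+r$ equations of one list. Each $Q_r$ has nondegenerate bases $E_r$ and $T_r$ with the following properties, where $S_r=E_r\cap T_r$.*

1. *All variables are feasible at $E_r$, and $u$ is the only infeasible variable at $T_r$.*
2. *$E_r\cup T_r=V_0$ and $u\notin S_r$.*
3. *If $|r-r'|=1$, then $u\in E_r\triangle E_{r'}$ and $S_r\cap E_{r'}=\emptyset$.*

*Proof.* **The sets.** Let $\alpha,\beta$ range over the $2w+2$ symbols $E_r,T_r$, and let $r(\alpha)$ be the subscript of $\alpha$. Partition $V_0$ into:

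- sets $U_0,U_1$ of size $2w+1$, with $u\in U_1$;
- a set $Z$ of size $2w$;
- two-element sets $C_\alpha,D_\alpha$ for every $\alpha$.

Let $E_r$ consist of $U_{r\bmod 2}$, any $w+r$ elements of $Z$, the sets $C_{E_r}$ and $D_{T_r}$, and one element from each $C_\alpha$ and each $D_\alpha$ with $r(\alpha)\ne r$. Choose $S_r\subseteq U_{r\bmod2}\setminus\{u\}$ of size $2r$, and put $T_r=(V_0\setminus E_r)\cup S_r$.

Both sets have $g/2+r$ elements, and properties 2 and 3 hold. Every $\alpha$ contains $C_\alpha$ and is disjoint from $D_\alpha$. For $\alpha\ne\beta$ we can fix elements

$$j(\alpha,\beta)\in C_\beta\setminus\alpha,\qquad i(\alpha,\beta)\in D_\alpha\cap\beta .$$

**The vectors.** Let $\varepsilon>0$ be small. Put $\eta_\alpha=1$ for the symbols $E_r$ and $\eta_\alpha=-1$ for the symbols $T_r$.

- The vector $x^\beta$ has support $\beta$. It equals $1$ on $C_\beta$, $\eta_\beta$ at $u$ if $u\in\beta$, and $\varepsilon$ on the rest of $\beta$.
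- The vector $z^\alpha$ has support $V_0\setminus\alpha$. It equals $1$ on $D_\alpha$, an unknown $\gamma_{\alpha\beta}$ at each $j(\alpha,\beta)$, $\eta_\alpha$ at $u$ if $u\notin\alpha$, and $\varepsilon$ on the rest of its support.

Put $v_\alpha=4r(\alpha)$ if $u\in\alpha$, and $v_\alpha=4r(\alpha)+\frac12$ otherwise. Define $\varphi_\alpha(x)=v_\alpha+(z^\alpha)^Tx$. We require

$$\varphi_\alpha(x^\beta)=\begin{cases}v_\beta& \text{if } r(\alpha)\le r(\beta),\\ 4w+4&\text{if } r(\alpha)>r(\beta).\end{cases}\tag{1}$$

This is automatic for $\alpha=\beta$. For $\alpha\neq\beta$ it is a linear system in the unknowns $\gamma_{\alpha\beta}$ with matrix $I+O(\varepsilon)$. At $\varepsilon=0$, the unknown $\gamma_{\alpha\beta}$ equals the right-hand side of (1) minus $v_\alpha+z_u^\alpha x_u^\beta$.

If $r(\alpha)\ne r(\beta)$, this number is at least $\frac52$. If $r(\alpha)=r(\beta)$, it is $-\frac12+1$ when $u\in\beta$, and $\frac12-0$ when $u\in\alpha$. Hence for small $\varepsilon$ the system has a positive solution, which stays bounded as $\varepsilon\to0$.

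**The equations.** The objective is $c=z^{E_0}$. The list of equations consists of, in this order:

- (i) $\varphi_{T_r}(x)=\varphi_{E_r}(x)$ for $0\le r\le w$;
- (ii) $g/2-w-1$ equations $a^Tx=\text{const}$, each satisfied by all the vectors $x^\beta$;
- (iii) $\varphi_{E_r}(x)=\varphi_{E_{r-1}}(x)$ for $1\le r\le w$.

Let $r(\beta)=r$. By (1), $x^\beta$ satisfies the equations of $Q_r$. Also, $z^\beta-c$ is a combination of their rows. So if $\beta$ is a basis of $Q_r$, its basic solution is $x^\beta$ and its reduced cost vector is $z^\beta$, which gives nondegeneracy and property 1. It remains to choose (ii) so that every $\beta$ is a basis.

Fix $\beta$. On the coordinates $i(\alpha,\beta)$, $\alpha\ne\beta$, the vectors $z^\alpha$, $\alpha\ne\beta$, form a matrix $I+O(\varepsilon)$, while $z^\beta$ vanishes. Thus the restrictions of all the $z^\alpha$ to $\beta$ are affinely independent. The rows of (i) and (iii) are their differences along the edges of a tree, so these rows are linearly independent on $\beta$.

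Similarly, on the coordinates $j(\beta,\alpha)$, which lie outside $\beta$, the vectors $x^\alpha$, $\alpha\neq\beta$, form a matrix $I+O(\varepsilon)$, while $x^\beta$ vanishes. So every vector on $\beta$ extends to a row $a$ for which $a^Tx^\alpha$ does not depend on $\alpha$.

The determinant of $\beta$ in $Q_r$ is therefore a nonzero polynomial on the linear space of possible choices for the rows (ii). A generic choice works for all $\beta$ at once. ∎

Extend the list arbitrarily to $n$ equations, and regard the objective as row $0$. Perturb the data to rational numbers so that every square submatrix of $(A\mid b)$, and of $A$ with row $0$ added, is nonsingular. The sign conditions in Lemma 4.2 are strict, so they survive a small perturbation.

### 4.2 The outer variables

For $1\le k\le N$ put $y_k=g+k$ and $V_k=\{1,\dots,g+k\}$. Give $y_k$ the coefficient $\sigma_{\nu k}\theta^{\nu k}$ in row $\nu=0,\dots,n$, where $\sigma_{\nu k}=\pm1$ and $\theta$ is a large integer. Such columns are a standard realization of unions of rank-one oriented matroids, see Lawrence and Weinberg [10].

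For $X\subseteq V_k$, consider the problem with the variables $V_k$ and the first $|X|$ equations. *Feasibility at $X$ on level $k$* refers to this problem.

**Lemma 4.3.** *For sufficiently large $\theta$ and any signs, the following hold for all $X\subseteq V_k$.*

1. *$X$ is a nondegenerate basis of its problem.*
2. *If $k\ge1$, a variable of $V_{k-1}$ is feasible at $X$ on level $k$ if and only if it is feasible at $X\cap V_{k-1}$ on level $k-1$.*
3. *If $k\geq1$ and the earlier columns are fixed, the feasibility of $y_k$ at $X$ depends only on $\sigma_{|X|,k}$, and is reversed with this sign.*

*Proof.* Let $\nu=|X|$. By Cramer's rule, each basic value and each reduced cost is a quotient of minors on the rows $1,\dots,\nu$ or $0,\dots,\nu$. Such a minor is a polynomial in $\theta$.

By the rearrangement inequality, its leading term arises only from matching its outer columns, in increasing order, with its last rows. Up to a fixed permutation sign, the leading coefficient is the product of the corresponding $\sigma$'s and a nonzero minor of the core data. This proves 1.

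Statement 2 is trivial if $y_k\notin X$. If $y_k\in X$, the factor $\sigma_{\nu k}\theta^{\nu k}$ occurs in the leading terms of both numerator and denominator. Cancelling it leaves the leading terms on level $k-1$.

In the quotient belonging to $y_k$ itself, exactly one of the two minors contains the column $y_k$. This proves 3. ∎

The *height* of $X\subseteq V_k$ is $2|X|-|V_k|$. Thus $E_r$ has height $2r$. Put $H=2w+1$, so that $H\equiv3\pmod 4$ and $H\ge7$. For integers $0\le h\le H$ define

$$e(h)=\begin{cases}1& \text{if } h\equiv0,1\pmod 4,\\0&\text{if } h\equiv 2,3\pmod 4,\end{cases}\qquad\text{except that } e(0)=0,\quad e(H)=1 .$$

Then $h+1-2e(h)$ lies in $[0,H]$. For $h\in[0,H]$ with $h\equiv k\pmod2$, define a set $R(k,h)\subseteq V_k$ of height $h$ by $R(0,2r)=E_r$ and

$$R(k,h)=\begin{cases}R(k-1,h+1)& \text{if } e(h)=0,\\ R(k-1,h-1)\cup\{y_k\}&\text{if } e(h)=1.\end{cases}$$

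For fixed $k$, different heights correspond to different numbers of equations. By Lemma 4.3 we can therefore choose the signs, column by column, so that

$$\text{every variable of }V_k\text{ is feasible at }R(k,h)\text{ on level }k.\tag{2}$$

The problem of Theorem 4.1 has the variables $V_N$ and the first $m$ equations. The starting basis is $B_0=R(N-1,2)\cup\{y_N\}$, which has height $3$.

### 4.3 The schedule

We now define a sequence of bases without reference to the algorithm. For a basis $B$, let $h_k$ be the height of $B\cap V_k$. Call $B$ a *checkpoint* if all $h_k$ lie in $[0,H]$ and $B\cap V_0$ is one of the sets $E_r$. At a checkpoint, $y_k$ is *wrong* if its status (1 for basic, 0 for nonbasic) differs from $e(h_k)$.

A *switch* changes the status of the lowest wrong variable $y_k$, and replaces $E_r$ by $E_{r\pm1}$ so as to keep the size of the basis. It changes $h_0,\dots,h_{k-1}$ by the same amount $\pm2$. The *schedule* is the sequence of switches that starts at $B_0$ and continues until no variable is wrong.

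Suppose that $B\cap V_k=R(k,h)$ and that the switch of a variable above $y_k$ changes $h_k$ to $h'\in[0,H]$. The *$k$-step from $h$ to $h'$* runs from this *opening switch* until none of $y_1,\dots,y_k$ is wrong. At its end, $B\cap V_k=R(k,h')$.

A $0$-step is just its opening switch. For $k\ge1$, a $k$-step consists of the following *substeps*:

1. a $(k-1)$-step from $h+1-2e(h)$ to $h'+1-2e(h)$, with the same opening switch;
2. if $e(h)\neq e(h')$, a $(k-1)$-step from $h'+1-2e(h)$ to $h'+1-2e(h')$, opened by the switch of $y_k$.

These heights lie in $[0,H]$, because $e(2)=0$ and $e(H-2)=1$. By induction on $k$, all steps are well defined and pass only through checkpoints. The whole schedule is the $(N-1)$-step from $2$ to $4$, opened by the switch of $y_N$.

Call a step *active* if $e(h)\ne e(h')$. The following facts are read off from the definition of $e$.

- **(F1)** The only inactive steps are those between $0$ and $2$ and between $H-2$ and $H$. Their single substep is active.
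- **(F2)** In the steps $3\to1$ and $H-3\to H-1$, only the first substep is active. In the steps $1\to3$ and $H-1\to H-3$, only the second is active. In all other active steps, both are active.

Call $y_j$ *locked* if it has been switched and no higher variable has been switched since its last switch.

**Lemma 4.4.** *Just before any switch of $y_k$:*

1. *every $y_i$ with $i<k$ has been switched at least as often as $y_k$;*
2. *if $j>k$ and $y_j$ is not locked, then $y_k$ has been switched at least as often as $y_j$, and, if $y_j$ has been switched at all, also more recently.*

*Proof.* Every active step on a positive level has an active substep. By induction, an active $j$-step contains switches of all of $y_1,\dots,y_j$, and exactly one of $y_j$. An inactive $j$-step contains no switch of $y_j$.

The variable $y_N$ is switched only once, at the start, and stays locked. For $j<N$ the schedule is a concatenation of $j$-steps. In 1, the earlier switches of $y_k$ lie in completed $k$-steps. In 2, the switches of $y_j$ lie in completed $j$-steps. This proves both statements about frequency.

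The last switch of $y_j$ opened the second substep of a completed $j$-step. If that substep was active, it contained a switch of $y_k$. If it was inactive, then by (F1) it still contained a switch of $y_k$, unless $k=j-1$.

In the remaining case, (F2) shows that the $j$-step ended at height $1$ or $H-1$. The next $j$-step must then be $1\to3$ or $H-1\to H-3$, which is active. Since $y_j$ has not been switched again, the present switch lies in the first substep of that step. By (F2) this substep is inactive, so it contains no switch of $y_{j-1}$. Hence this case does not occur. ∎

### 4.4 The algorithm follows the schedule

**Lemma 4.5.** *Let the rule respect dominance, and suppose that the algorithm, started at $B_0$, terminates. Then it visits all checkpoints of the schedule in order.*

*Proof.* We show by induction that the algorithm reaches each checkpoint, that the moves of the outer variables are exactly the switches, each made as leading variable, and that the following hold at a checkpoint with core part $E_r$.

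- **(I1)** Every core variable dominates every outer variable.
- **(I2)** Every core variable $j$ has $f_j\ge f_u$, and every core variable outside $S_r\cup\{u\}$ dominates $u$.

Both statements hold at the start. Let $B$ be a checkpoint whose switch changes $y_k$ and replaces $E_r$ by $E_{r'}$. Let $B^{**}$ be the next checkpoint, and let $B^*$ be obtained from $B^{**}$ by replacing $E_{r'}$ with $T_{r'}$.

When an outer variable is switched, all smaller variables are feasible, by (2) and Lemma 4.3. They have also moved at least as often, by (I1) and Lemma 4.4. So Lemma 2.4 shows that a locked variable is not chosen.

*The leading variable at $B$.* The variables of $V_{k-1}$ are feasible. Apply Lemma 2.5(1) to $B$ and the basis obtained by replacing $B\cap V_k$ with $R(k,h_k)$. It shows that $y_k$ is infeasible. By Lemma 4.4, every higher variable is locked or dominated by $y_k$. Hence $y_k$ is chosen, and it becomes locked.

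*From $B$ to $B^*$.* At $B^*$, the only infeasible core variable is $u$. By Lemma 4.2, $T_{r'}$ agrees with $E_r$ on $S_r\cup\{u\}$. We claim that, until $B^*$ is reached, every further move is made by a core variable other than $u$.

As long as this is so, let $j\neq y_k$ be a variable on which the current basis differs from $B^*$. Then $j$ is a core variable other than $u$, and it either lies outside $S_r$ or has moved since $B$. By (I1) and (I2), $j$ dominates $u$ and all outer variables, except possibly the locked $y_k$.

By Lemma 2.5, such a variable $j$ is a candidate in the choice of the partner of $y_k$, and in both choices of each later iteration. Therefore the algorithm does not stop, and it chooses neither $u$ nor an outer variable. This proves the claim. Since the run is finite, it reaches $B^*$.

*From $B^*$ to $B^{**}$.* At $B^*$, the variable $u$ dominates all outer variables except possibly the locked $y_k$. It is the only infeasible core variable, so it is chosen.

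All core variables are feasible at $B^{**}$. By Lemma 2.5, each subsequent choice has a core candidate until $B^{**}$ is reached. By (I1) and the lock on $y_k$, no outer variable is chosen. By (I2) and Lemma 2.4, $u$ does not move again. So the algorithm reaches $B^{**}$.

*The invariants.* A core variable outside $S_{r'}$ has different statuses in $T_{r'}$ and $E_{r'}$. Unless it is $u$, it has therefore moved after $u$. A variable of $S_{r'}$ lies in $T_{r'}\setminus E_r$, so it moved between $B$ and $B^*$.

Thus every core variable has moved after $y_k$, while $y_k$ and $u$ have each moved exactly once. This gives (I1) and (I2) at $B^{**}$. ∎

*Proof of Theorem 4.1.* By Lemma 4.5 it suffices to count switches. Let $L_k(\mu)$ be the total number of switches in the $k$-step from $\mu-1$ to $\mu+1$ and in the reverse $k$-step, where $\mu\not\equiv k\pmod 2$. Then $L_0(\mu)=2$.

Let $2\le\mu\le H-2$, so that both steps are active. Their four substeps are

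- $\mu\to\mu+2\to\mu$ and $\mu\to\mu-2\to\mu$, if $e(\mu-1)=0$;
- $\mu-2\to\mu\to\mu+2$ and $\mu+2\to\mu\to\mu-2$, if $e(\mu-1)=1$.

In both cases

$$L_k(\mu)=L_{k-1}(\mu-1)+L_{k-1}(\mu+1).$$

Put $\lambda=2\cos\frac{\pi}{H-2}$ and $\psi(\mu)=\sin\frac{(\mu-1)\pi}{H-2}$. Then $\psi(1)=\psi(H-1)=0$ and $\psi(\mu-1)+\psi(\mu+1)=\lambda\psi(\mu)$. Induction gives $L_k(\mu)\ge\lambda^k\psi(\mu)$.

The schedule consists of the $(N-2)$-steps $3\to5$ and $5\to3$. It therefore has

$$L_{N-2}(4)\ \ge\ \lambda^{N-2}\sin\frac{3\pi}{H-2}\ \ge\ \frac{\lambda^{N-2}}{H}$$

switches, and each requires its own pivot. ∎

**Corollary 4.6.** *Take the minimal index rule, MOSV, or LIFO or GLIFO with the partner convention, and break the remaining ties by least index. Let $W(n)$ be the largest number of pivots of the criss-cross algorithm over all problems with $n$ variables and all starting bases. Then*

$$2^{\,n-O(n^{1/3})}\le W(n)<2^n .$$

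*For each $n$, a single problem gives the lower bound for all rules that respect dominance.*

*Proof.* The upper bound follows from Theorem 3.1. For odd $n$, the binary logarithm of the bound in Theorem 4.1 is $n-O(w)-O(n/w^2)$. Choose an odd $w$ nearest to $n^{1/3}$. For even $n$, append a zero column with cost $1$; this variable is never a candidate. ∎

## 5 Conclusions and further research

Under the stated tie conventions, LIFO and MOSV never repeat a basis, yet they can visit $2^{\,n-o(n)}$ of the fewer than $2^n$ bases. No rule that respects dominance can lower the base $2$ of this worst case, however it weighs frequency against recency.

The lower bound has three restrictions, and each suggests a question.

1. It does not cover GMOSV with arbitrary weights, which need not respect dominance. Is there a weight sequence for which GMOSV makes only $O(c^n)$ pivots with $c<2$?
2. It requires ties to be broken by a fixed order of the indices. Can ties broken by numerical data, as proposed in [2], lower the base?
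3. It uses $m\approx n/2$. Do LIFO and MOSV make $\binom nm 2^{-o(n)}$ pivots in the worst case for other ratios $m/n$?

We also do not know whether Theorem 3.1 holds for LIFO without the partner convention.

## References

[1] D. Avis and O. Friedmann. An exponential lower bound for Cunningham's rule. *Mathematical Programming*, 161:271–305, 2017.

[2] Zs. Csizmadia and T. Illés. The s-monotone index selection rules for pivot algorithms of linear programming. Operations Research Report 2010-02, Eötvös Loránd University, Budapest, 2010.

[3] Y. Disser, O. Friedmann, and A. V. Hopp. An exponential lower bound for Zadeh's pivot rule. *Mathematical Programming*, 199:865–936, 2023.

[4] Y. Disser, G. Loho, M. Maat, and N. Mosis. Lower bounds for ranking-based pivot rules. In *Proceedings of STACS 2026*. arXiv:2512.16684.

[5] K. Fukuda and B. Kaluzny. The criss-cross method can take $\Omega(n^d)$ pivots. Les Cahiers du GERAD G-2004-03, 2004.

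[6] K. Fukuda, H.-J. Lüthi, and M. Namiki. The existence of a short sequence of admissible pivots to an optimal basis in LP and LCP. *International Transactions in Operational Research*, 4:273–284, 1997.

[7] K. Fukuda and T. Matsui. On the finiteness of the criss-cross method. *European Journal of Operational Research*, 52:119–124, 1991.

[8] E. Klafszky and T. Terlaky. The role of pivoting in proving some fundamental theorems of linear algebra. *Linear Algebra and its Applications*, 151:97–118, 1991.

[9] V. Klee and G. J. Minty. How good is the simplex algorithm? In O. Shisha, editor, *Inequalities III*. Academic Press, New York, 1972.

[10] J. Lawrence and L. Weinberg. Unions of oriented matroids. *Linear Algebra and its Applications*, 41:183–200, 1981.

[11] P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 17:179–184, 1970.

[12] C. Roos. An exponential example for Terlaky's pivoting rule for the criss-cross simplex method. *Mathematical Programming*, 46:79–84, 1990.

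[13] T. Terlaky. A convergent criss-cross method. *Optimization*, 16(5):683–690, 1985.

[14] S. Zhang. New variants of finite criss-cross pivot algorithms for linear programming. *European Journal of Operational Research*, 116(3):607–614, 1999.
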